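# A Short Convergence Proof for a High-Order Iterative Method for Nonlinear Systems Without High Derivatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the local convergence theorem of Argyros, Shakhno, Shunkin, Regmi and Argyros for a multi-step Newton-type method in Banach spaces. After correction of misprints, which we list, we keep their majorant conditions on the first derivative, their radius and their error functions. One identity expresses the error of every correction step through two linearization errors. It removes the comparison with a Newton step at each intermediate point and replaces an incorrect formula in the original proof. We also include a condensed proof of the companion semi-local theorem, whose open ball must be closed if an iterate equals the limit.

*Key words and phrases.* Newton-type methods; Banach spaces; radius of convergence; majorizing sequences.

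## 1. INTRODUCTION

Let $X$ and $Y$ be Banach spaces, let $D\subset X$ be open and convex, and let $G:D\to Y$ be Fréchet differentiable. We wish to approximate a solution $x^*$ of
$$G(x)=0. \tag{1}$$
Fix $k\ge3$ and $x_0\in D$. For $n=0,1,2,\dots$, the method under study is
$$
\begin{aligned}
y_n^{(1)}&=x_n-A^{-1}G(x_n),\\
y_n^{(2)}&=x_n-2T^{-1}G(x_n),\\
y_n^{(j)}&=y_n^{(j-1)}-L^{-1}TA^{-1}G(y_n^{(j-1)}),\qquad 3\le j\le k,\\
x_{n+1}&=y_n^{(k)},
\end{aligned}\tag{2}
$$
where
$$A=G'(x_n),\qquad B=G'(y_n^{(1)}),\qquad T=A+B,\qquad L=3B-A .$$

The first substep is Newton's. For scalar equations, the first two substeps form the method of Weerakoon and Fernando [10], and the first three form that of Parhi and Gupta [8]. Behl et al. [4] studied the multi-step scheme in $\mathbb R^m$ by Taylor expansion. Analyses of related methods that use only the first derivative include [2, 9] in the local case and [3] in the semi-local case.

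The closest work is that of Argyros, Shakhno, Shunkin, Regmi and Argyros [1], who state a local theorem and a semi-local theorem for (2). We know of no other proof of these two theorems. The local argument in [1], like the one in [9], compares each correction with a Newton step taken at the intermediate point. This requires a further inverse at every such point and an estimate of the difference between the two steps. The formula for that difference, [1, (24)], is incorrect (see Example 1).

We make no such comparison. We multiply the error of each substep by the operator inverted in that substep, and what remains is a combination of the linearization errors $A(z-x^*)-G(z)$ and $B(z-x^*)-G(z)$. This gives the following.

- Theorem 1 is the local theorem of [1], with the same radius and error functions. Its proof uses only the Banach lemma and the mean value inequality, and it inverts only the operators that the method inverts.
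- The same proof yields a smaller error factor for the corrections (Remark 2 and Example 2).
- Theorem 2 is the semi-local theorem of [1]. Here we only condense the original majorizing argument. We also correct its assertion that all iterates lie in an open ball, which can fail for an iterate equal to the limit (Example 3).

Some formulas in [1] are misprinted, and we read them as the proofs there require. In particular, the definition of $L$ in [1] shows $F'(y_n^{(2)})$, whereas the majorants and the estimate of $L^{-1}$ there concern $G'(y_n^{(1)})$, as in (2). The other corrections are listed in Remarks 1 and 3.

Section 2 contains the theorems and proofs, Section 3 the examples, and Section 4 the conclusions.

## 2. CONVERGENCE ANALYSIS

We write $U(x,r)$ and $U[x,r]$ for the open and closed balls. Two standard facts are used.

- *Banach lemma* [7]. If $P$ is a bounded linear operator on $X$ and $\|P-I\|\le\theta<1$, then $P$ is invertible and $\|P^{-1}\|\le1/(1-\theta)$.
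- *Mean value inequality* [5, §8.5]. If $f:[0,1]\to X$ is differentiable and $\|f'\|\le g$ with $g$ continuous, then $\|f(1)-f(0)\|\le\int_0^1g$.

Replacing $G$ by $E^{-1}G$, for an invertible $E\in\mathcal L(X,Y)$, does not change the iterates (2). In all proofs we therefore take $Y=X$ and $E=I$.

Suppose that $\|A-I\|\le a$ and $\|B-I\|\le b$, and put $p=(a+b)/2$ and $q=(a+3b)/2$. The Banach lemma, applied to $A$, $T/2$ and $L/2$, gives
$$\|A^{-1}\|\le\frac1{1-a},\qquad \|T^{-1}\|\le\frac1{2(1-p)},\qquad \|L^{-1}\|\le\frac1{2(1-q)}, \tag{3}$$
each bound holding when its denominator is positive.

### 2.1. Local

Suppose the following.

**(H₁)** The functions $\phi_0$ and $\phi$ are nonnegative, continuous and nondecreasing, on intervals that start at $0$ and contain the arguments used below.

Put $m(s)=\int_0^1\phi_0(\eta s)\,d\eta$, so that $m(s)\le\phi_0(s)$. Define the following functions of $t$:
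$$a=\phi_0(t),\qquad h_1=\frac{\int_0^1\phi((1-\eta)t)\,d\eta}{1-a},\qquad b=\phi_0(h_1t),\qquad p=\frac{a+b}2,\qquad q=\frac{a+3b}2 .$$
Let $\bar\phi$ be either $a+b$ or $\phi((1+h_1)t)$, and set
$$h_2=\frac{m(t)}{1-a}+\frac{\bar\phi\,(1+m(t))}{2(1-a)(1-p)},$$
$$h_j=\left[\frac{m(h_{j-1}t)}{1-\phi_0(h_{j-1}t)}+\frac{(1+b)(1+m(h_{j-1}t))}{2(1-a)(1-q)}\right]h_{j-1},\qquad 3\le j\le k.$$

**(H₂)** The number $r>0$ is such that $a<1$, $q<1$ and $h_1,\dots,h_k<1$ for every $t\in[0,r)$.

**(H₃)** There are a solution $x^*$ of (1) with $U(x^*,r)\subset D$ and an invertible $E\in\mathcal L(X,Y)$ such that
$$\|E^{-1}(G'(z)-E)\|\le\phi_0(\|z-x^*\|),\qquad z\in U(x^*,r).$$

**(H₄)** $\|E^{-1}(G'(z)-G'(w))\|\le\phi(\|z-w\|)$ for all $z,w\in U(x^*,r)$.

*Remark 1.* The nine local conditions of [1] imply (H₁)–(H₄) with $r=r^*$, the radius defined there. Indeed, $r^*$ does not exceed the first positive point at which any of the nondecreasing functions $a,q,h_1,\dots,h_k$ equals $1$, and this gives (H₂). The remaining conditions are assumed in [1] on sets containing $U(x^*,r^*)$.

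We have corrected two misprints. The condition in (H₃) is printed in [1] with $G(z)$ for $G'(z)$. The printed formula for $h_1$ evaluates $\phi$ at negative arguments, so we take $h_1$ from the estimate [1, (19)]. The functions $h_2,\dots,h_k$ are as printed.

**Theorem 1.** *Assume* (H₁)–(H₄), *and let $x_0\in U(x^*,r)$. Then the iterates* (2) *are well defined, remain in $U(x^*,r)$, and converge to $x^*$. For $n\ge0$ and $1\le j\le k$,*
$$\|y_n^{(j)}-x^*\|\le h_j(\|x_n-x^*\|)\,\|x_n-x^*\|,\qquad \|x_n-x^*\|\le h_k(\|x_0-x^*\|)^n\,\|x_0-x^*\|. \tag{4}$$

*Proof.* Translate so that $x^*=0$. It suffices to show that, whenever $\|x\|\le t<r$, the substeps $y^{(1)},\dots,y^{(k)}$ starting from $x$ are defined and satisfy
$$\|y^{(j)}\|\le h_j(t)\|x\|. \tag{5}$$
Since $h_j<1$, induction on $n$ with $t=\|x_0\|$ then gives existence, the second bound in (4), and convergence. The choice $t=\|x_n\|$ gives the first bound.

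Fix such $x$ and $t$. The mean value inequality, applied to $G(\eta z)-\eta z$ and to $\eta Ax-G(\eta x)$, gives
$$\|G(z)-z\|\le m(s)\|z\|\quad(\|z\|\le s\le t),\qquad \|Ax-G(x)\|\le(1-a)h_1\|x\|. \tag{6}$$

*First substep.* We have $\|A-I\|\le a<1$ and
$$Ay^{(1)}=Ax-G(x),$$
so (6) gives (5) for $j=1$. Hence $\|B-I\|\le b\le a$. Thus $p\le a$, and all three bounds (3) hold. The first part of (6) also gives
$$\|Az-G(z)\|\le(a+m(s))\|z\|,\qquad \|Bz-G(z)\|\le(b+m(s))\|z\|\qquad(\|z\|\le s\le t). \tag{7}$$

*Second substep.* Put $c=m(t)$. We have
$$Ty^{(2)}=\big(Ax-G(x)\big)+\big(Bx-G(x)\big).$$
If $\bar\phi=a+b$, then (7) gives $\|Ty^{(2)}\|\le(2c+\bar\phi)\|x\|$. If $\bar\phi=\phi((1+h_1)t)$, note that $h_1\le\bar\phi/(1-a)$ and
$$c\ge\int_{h_1}^1\phi_0(\eta t)\,d\eta\ge(1-h_1)b\ge b-ah_1 .$$
Then (6) and (7) give $\|Ty^{(2)}\|\le((1-a)h_1+b+c)\|x\|\le(2c+h_1)\|x\|$. In both cases, by (3) and $p\le a$,
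$$\|y^{(2)}\|\le\frac{2c+\bar\phi/(1-a)}{2(1-p)}\,\|x\|\le h_2\|x\|.$$

*Corrections.* Let $j\ge3$, and suppose that $y=y^{(j-1)}$ satisfies (5). Now put $c=m(h_{j-1}t)\le a$. The key identity is
$$Ly^{(j)}=2\big(By-G(y)\big)+(B-A)A^{-1}\big(Ay-G(y)\big). \tag{8}$$
It holds because both sides equal $(3B-A)y-G(y)-BA^{-1}G(y)$. By (3), (7) and $\|B-A\|\le a+b$,
$$\|y^{(j)}\|\le\frac{2(1-a)(b+c)+(a+b)(a+c)}{2(1-a)(1-q)}\,\|y\|. \tag{9}$$
The numerator equals $(1+b)(1+c)-(1-a)(1+a-b-c)$. This is at most $(1+b)(1+c)$, since $b,c\le a<1$. Therefore
$$\|y^{(j)}\|\le\frac{(1+b)(1+c)}{2(1-a)(1-q)}\,h_{j-1}\|x\|\le h_j\|x\|,$$
which proves (5). $\square$

*Remark 2.* The first substep is the usual estimate for Newton's method; see [6, 7]. The proof never uses the first summand in the bracket defining $h_j$ for $j\ge3$. The whole bracket may be replaced by the smaller factor in (9).

In [1, (22)] the first summand of $h_2$ appears as $h_1$ instead of $m(t)/(1-a)$. Theorem 1 holds for that version too. Indeed, $Ty^{(2)}=2(Ax-G(x))+(B-A)x$ and $\|B-A\|\le\bar\phi$, so that $\|y^{(2)}\|\le\big(h_1+\bar\phi/(2(1-p))\big)\|x\|$.

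The uniqueness criterion of [1] follows from the same estimate as (6).

**Proposition 1.** *Let $x^*$ solve* (1). *Suppose that the inequality in* (H₃) *holds on $D_1=D\cap U[x^*,R]$ and that $m(R)<1$. Then* (1) *has no other solution in $D_1$.*

*Proof.* Take $x^*=0$. The set $D_1$ is convex, so a solution $z\in D_1$ satisfies $\|z\|=\|G(z)-z\|\le m(R)\|z\|$. Hence $z=0$. $\square$

### 2.2. Semi-local

Suppose the following.

**(C₁)** The functions $\psi_0$ and $\psi$ are nonnegative, continuous and nondecreasing, on intervals that start at $0$ and contain the arguments used below.

Let $\alpha_0^0=0$ and $\alpha_0^1\ge0$. For $n\ge0$ put
$$a_n=\psi_0(\alpha_n^0),\qquad b_n=\psi_0(\alpha_n^1),\qquad p_n=\frac{a_n+b_n}2,\qquad q_n=\frac{a_n+3b_n}2,$$
and let $\bar\psi_n$ be either $a_n+b_n$ or $\psi(\alpha_n^1-\alpha_n^0)$. Define
$$
\begin{aligned}
\alpha_n^2&=\alpha_n^1+\frac{\bar\psi_n\cdot(\alpha_n^1-\alpha_n^0)}{2(1-p_n)},\\
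\lambda_n^j&=(\alpha_n^j-\alpha_n^0)\int_0^1\psi\big(\eta(\alpha_n^j-\alpha_n^0)\big)\,d\eta+(1+a_n)(\alpha_n^j-\alpha_n^1),&&2\le j\le k,\\
\alpha_n^{j+1}&=\alpha_n^j+\frac{(1+p_n)\lambda_n^j}{(1-a_n)(1-q_n)},&&2\le j<k,\\
\alpha_{n+1}^0&=\alpha_n^k,\qquad \alpha_{n+1}^1=\alpha_{n+1}^0+\frac{\lambda_n^k}{1-a_{n+1}}.
\end{aligned}\tag{10}
$$

**(C₂)** For every $n$ we have $a_n,p_n,q_n<1$, and the numbers $\alpha_n^j$ are bounded above.

In the order in which they are generated, these numbers are nondecreasing, so they have a limit $\alpha^*$.

**(C₃)** We have $U[x_0,\alpha^*]\subset D$, and there is an invertible $E\in\mathcal L(X,Y)$ such that, for all $z,w\in U[x_0,\alpha^*]$,
$$\|E^{-1}(G'(z)-E)\|\le\psi_0(\|z-x_0\|),\qquad \|E^{-1}(G'(z)-G'(w))\|\le\psi(\|z-w\|).$$

Since $\psi_0(0)=a_0<1$, the operator $G'(x_0)$ is invertible.

**(C₄)** $\|G'(x_0)^{-1}G(x_0)\|\le\alpha_0^1$.

*Remark 3.* These conditions follow from the semi-local conditions of [1]. The number $\mu_{n+1}$ of [1] is our $\lambda_n^k$. We take it from [1, (35)], because its first definition has the misprint $\alpha_n^0-\alpha_n^0$ for $\alpha_{n+1}^0-\alpha_n^1$. The error bound printed there as $\alpha^*\alpha_n$ is $\alpha^*-\alpha_n^0$.

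**Theorem 2.** *Assume* (C₁)–(C₄). *Then the iterates* (2) *are well defined, lie in $U[x_0,\alpha^*]$, and converge to a solution $x^*\in U[x_0,\alpha^*]$ of* (1), *with*
$$\|x^*-x_n\|\le\alpha^*-\alpha_n^0,\qquad n\ge0.$$
*Every iterate different from $x^*$ lies in the open ball $U(x_0,\alpha^*)$.*

*Proof.* We use Kantorovich's majorizing argument [7], with the two identities of [1] displayed below. Put $y_n^{(0)}=x_n$. Arrange the points $y_n^{(j)}$ in one list, in the order of computation, and arrange the numbers $\alpha_n^j$ likewise. We show by induction that each step in the first list is defined and no longer than the corresponding step in the second. The first step is covered by (C₄).

As far as the claim holds, the distance between two points is at most the difference of the corresponding numbers. In particular, $\|y_n^{(j)}-x_0\|\le\alpha_n^j$. Once $y_n^{(1)}$ is reached, (3) therefore holds with $a_n,p_n,q_n$, and also $\|T\|\le2(1+p_n)$ and $\|A-B\|\le\bar\psi_n$. Since $G(x_n)=-A(y_n^{(1)}-x_n)$, we have
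$$y_n^{(2)}-y_n^{(1)}=T^{-1}(A-B)(y_n^{(1)}-x_n),$$
whose norm is at most $\alpha_n^2-\alpha_n^1$.

Once $y=y_n^{(j)}$ is reached, with $2\le j\le k$, write
$$G(y)=\big[G(y)-G(x_n)-A(y-x_n)\big]+A(y-y_n^{(1)}).$$
The mean value inequality gives $\|G(y)\|\le\lambda_n^j$. The next step is $-L^{-1}TA^{-1}G(y)$ if $j<k$, and $-G'(x_{n+1})^{-1}G(y)$ if $j=k$. By (3), its norm is at most the next increment in (10). This completes the induction.

The list of points is thus Cauchy, and its limit $x^*\in U[x_0,\alpha^*]$ satisfies $\|x^*-y_n^{(j)}\|\le\alpha^*-\alpha_n^j$. Moreover $\|G(x_n)\|\le2(\alpha_n^1-\alpha_n^0)\to0$, so $G(x^*)=0$. Finally, if $y_n^{(j)}\ne x^*$, then $\alpha_n^j<\alpha^*$, and so $y_n^{(j)}\in U(x_0,\alpha^*)$. $\square$

**Proposition 2.** *Let $y^*\in U(x_0,R)$ solve* (1), *and let $R'\ge R$. Suppose that the first inequality in* (C₃) *holds on $D_2=D\cap U[x_0,R']$ and that*
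$$\theta=\int_0^1\psi_0((1-\eta)R+\eta R')\,d\eta<1 .$$
*Then* (1) *has no other solution in $D_2$.*

*Proof.* Let $z\in D_2$ be a solution. The mean value inequality for $u\mapsto G(u)-u$ on the segment from $y^*$ to $z$ gives $\|z-y^*\|\le\theta\|z-y^*\|$. $\square$

## 3. EXAMPLES

**Example 1.** This example shows why (8) is needed in place of [1, (24)]. Let $G(x)=x^2-1$ on $(0,\infty)$, and start from $x\ne1$. Then
$$y^{(1)}=\frac{x^2+1}{2x},\qquad y^{(2)}=\frac{x^2+3}{2(x+y^{(1)})}\ne1,\qquad L^{-1}TA^{-1}=\frac1{2y^{(2)}}=G'(y^{(2)})^{-1}.$$
So $y^{(3)}$ is exactly the Newton iterate of $y^{(2)}$. According to [1, (24)], the two would differ by the nonzero number $-L^{-1}G'(y^{(2)})A^{-1}G(y^{(2)})$. That formula therefore fails arbitrarily close to the root.

**Example 2.** Let $\phi_0(t)=\phi(t)=\ell t$ with $\ell>0$, and suppose that (H₃) and (H₄) hold on a ball of radius greater than $1/(3\ell)$. At $t=1/(3\ell)$, for either choice of $\bar\phi$,
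$$a=\tfrac13,\quad h_1=\tfrac14,\quad b=\tfrac1{12},\quad q=\tfrac7{24},\quad h_2=\tfrac{27}{38},\quad h_3=\left(\tfrac9{58}+\tfrac{195}{152}\right)\tfrac{27}{38}>1 .$$
The radius of [1] is thus smaller than $1/(3\ell)$ for every $k\ge3$. However, our estimates for the first two substeps still apply at this $t$, and (9) with $c\le1/6$ gives the factor $39/68$ for each correction. Hence (2) converges from every point of $U[x^*,1/(3\ell)]$, with
$$\|x_{n+1}-x^*\|\le\tfrac{27}{38}\left(\tfrac{39}{68}\right)^{k-2}\|x_n-x^*\|.$$

**Example 3.** The exception in the last sentence of Theorem 2 is necessary. Take $G(x)=x-1$ on $\mathbb R$, with $x_0=0$, $E=I$, $\psi_0(t)=t/10$, $\psi=0$, $\bar\psi_n=0$ and $\alpha_0^1=1$. The semi-local conditions of [1] hold, and $\alpha^*=1$. But $x_1=x^*=1$ does not belong to $U(x_0,\alpha^*)$.

## 4. CONCLUSIONS

Under the majorant conditions of [1], local convergence of (2) follows from one error identity for each type of substep. Identity (8) handles all the corrections, for every $k\ge3$, without derivatives or inverses at the intermediate points $y_n^{(2)},\dots,y_n^{(k-1)}$. It recovers the radius and error functions of [1] and gives the sharper factor (9). The semi-local theorem follows from a single majorizing induction, with the open ball replaced by the closed one for iterates equal to the limit.
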